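# Multiply Robust Estimator Tolerates $o(n^{3/4})$ First-Step Models After One Bias Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiply robust (MR) estimator of the Average Treatment Effect (ATE) uses all fitted treatment and outcome models at once. Its existing theory keeps the number $d$ of models fixed. Under leverage and boundedness conditions, we derive its bias and limiting distribution for every $d=o(n^{3/4})$, with a standard error that does not depend on knowing which model is right. No single model has to be consistent: it is enough that linear combinations of the models are accurate. If only the propensity score is captured, the MR confidence interval is valid for $d=o(\sqrt n)$. If the outcome regression is captured, or treatment is assigned with constant probability, it is valid for $d=o(n^{3/4})$. A half-sample jackknife reaches $d=o(n^{3/4})$ in all three cases, and more generally whenever the product of the two approximation errors is $o(n^{-1/2})$. Examples show that neither exponent can be raised. Beyond $n^{3/4}$, MR can fail even when the true propensity score and the true outcome regression are both among the models.

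## 1 | INTRODUCTION

Most estimators of the ATE first predict the treatment and the outcome from the covariates, and then combine these predictions with the data. With neural networks, each architecture, penalty and random seed gives different predictions. The MR estimator of Han and Wang [1] avoids choosing among them by finding empirical likelihood weights that balance them all. Its classical theory covers a fixed number of parametric models [1, 2, 3].

Rostami and Saarela [4] proposed it as a replacement for hyperparameter tuning. Their Theorem 3.2 states that, for a fixed list of models of which one is $\sqrt n$-consistent, MR is asymptotically normal and its variance can be estimated without identifying that model. They examine the effect of the number of models by simulation, and leave inference with slower models open. Lee and Kim [5] have since analyzed calibration on one cross-fitted predictor.

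Calibration and empirical likelihood have been studied with a growing number $d$ of constraints [6, 7, 8], but to our knowledge these results need $d=o(\sqrt n)$ or less. For other estimators, Cattaneo et al. [9] removed a bias of order $d/n$ by the jackknife when $d=O(\sqrt n)$. Lin et al. [10] extended jackknife theory for smooth Z-estimators to about $n^{2/3}$. Two features of empirical likelihood that appear below have known fixed-dimensional counterparts: a cancellation in its second-order bias [11], and its instability under misspecification [12].

Other methods aggregate the learners under a product-rate condition [13], or calibrate the predictions to obtain doubly robust inference [14]. The recent bounds of Gu et al. [15] and Gu [16] contain the squared stochastic error of the model class. This allows very long lists when a single model is accurate. For the linear span of $d$ models, however, that term is $d/n$, which again requires $d=o(\sqrt n)$. Higher-order influence functions [17] allow spans of dimension close to $n$. They address a different hypothesis, since they approximate the reciprocal of the propensity score linearly, and they use U-statistics of growing order.

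The first goal of this paper is to determine how many models the MR estimator itself can use. We obtain its exact leading bias for $d=o(n^{3/4})$, and hence a necessary and sufficient condition for its confidence interval to be valid. The second goal is to remove the part of the bias caused by the number of models. The corrected estimator has remainder $(d/n)^2$ in place of $d/n$. The main difficulty is that, above $n^{2/3}$, the weights need not be uniformly close to their limits, so a uniform Taylor expansion is unavailable. We compare them instead with an explicit set of balancing weights.

Section 2 gives the notation and assumptions. Section 3 states the results on the MR estimator. Section 4 describes four scenarios, and Section 4.1 uses them to show that the results are sharp. Section 5 is a discussion, and the proofs are in the Appendix.

## 2 | BACKGROUND

Let $O_i=(Y_i,A_i,W_i)$, $i=1,\dots,n$, be independent copies of an outcome, a binary treatment and covariates, with law $P$. We write $P_n$ for the sample average, $\|\cdot\|$ for the $L^2(P)$ norm and $\|\cdot\|_\infty$ for the essential supremum. Let
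$$g(W)=P(A=1\mid W),\qquad g_1=g,\quad g_0=1-g,\qquad Q_a(W)=\mathbb E[Y\mid A=a,W].$$
Everything may depend on $n$ except a constant $\kappa\in(0,1/2)$, which the analyst need not know. The symbol $\lesssim$ hides constants that do not depend on $n$.

### 2.1 | Problem Setup and Assumptions

Under unconfoundedness and consistency, the ATE is $\beta=\mathbb E[Q_1-Q_0]$. We assume throughout that
$$\kappa\le g\le 1-\kappa,\qquad \operatorname{Var}(Y\mid A,W)\ge\kappa,\qquad \mathbb E[Y^4\mid A,W]\le 1/\kappa. \tag{1}$$

The first step provides a *library* of propensity models $g^1,\dots,g^K$ and outcome models $Q_a^1,\dots,Q_a^L$. These are trained on separate data, on which we condition. They need not converge. Put
$$V_a=\operatorname{span}\{1,g^1,\dots,g^K,Q_a^1,\dots,Q_a^L\},\qquad d=\max_a\dim V_a,\qquad \zeta=\max_a\sup_{0\ne v\in V_a}\frac{\|v\|_\infty^2}{\|v\|^2}.$$
The leverage $\zeta$ satisfies $\zeta\ge d$ and depends only on the spans. We call the library *regular* if $\zeta=O(d)$. This holds, for example, if each span has a uniformly bounded basis whose Gram matrix has eigenvalues bounded away from zero.

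### 2.2 | Doubly Robust Estimator

We compare MR with an augmented inverse probability weighted estimator [18] built from *reference functions* $f_a,q_a\in V_a$, where $\kappa\le f_a\le1/\kappa$. These functions are used only in the analysis, and the results hold for every choice of them. The score is
$$\psi=q_1-q_0+\frac{A(Y-q_1)}{f_1}-\frac{(1-A)(Y-q_0)}{f_0},\qquad \sigma^2=\operatorname{Var}\psi. \tag{2}$$
Let $r_a=Q_a-q_a$, $\delta_g=\max_a\|g_a-f_a\|$ and $\delta_Q=\max_a\|r_a\|$. Then
$$\mathbb E\psi-\beta=\mathbb E[(g_1/f_1-1)r_1]-\mathbb E[(g_0/f_0-1)r_0]=O(\delta_g\delta_Q). \tag{3}$$

We call $f_a$, respectively $q_a$, *exact* if
$$\mathbb E[(g_a/f_a-1)v]=0,\quad\text{respectively}\quad \mathbb E[g_ar_av/f_a^2]=0,\qquad\text{for all }v\in V_a. \tag{4}$$
An exact function is a weighted projection and may be far from the truth. By (4) and the Cauchy–Schwarz inequality, its error is at most a constant times the distance of $g_a$, respectively $Q_a$, from $V_a$.

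Let $\eta$ be the sum of the errors $\|g_a-f_a\|$ and $\|r_a\|$ over those reference functions that are *not* exact. Let $M=1+\max_a\|r_a\|_\infty$. Our main condition is
$$R_n:=M\Big\{\sqrt n\Big(\frac{\zeta^2}{n^2}+\eta^2\Big)+\sqrt{\frac\zeta n}\Big\}\longrightarrow0. \tag{5}$$
For a regular library and bounded $M$, this says that $d=o(n^{3/4})$ and that each reference function is either exact or $o(n^{-1/4})$-accurate.

An exact $q_a$ always exists, and exact choices give $M\lesssim\sqrt\zeta$. An exact $f_a$ exists if $g_a\in V_a$. Otherwise, its existence is the familiar requirement that the population weights be bounded away from zero and infinity.

## 3 | MULTIPLY ROBUST ESTIMATOR

Let $\hat f_a\in V_a$ be positive at the units with $A_i=a$ and satisfy
$$P_n\big[(1\{A=a\}/\hat f_a-1)v\big]=0\qquad\text{for all }v\in V_a. \tag{6}$$
The MR estimator is
$$\hat\beta=P_n[AY/\hat f_1]-P_n[(1-A)Y/\hat f_0].$$
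This is the estimator of [4]. In the notation used there, $\hat f_1(W_i)=(n_1/n)(1+\hat\gamma^T\hat C_i^1)$.

For the standard error we use regression residuals, as is customary in survey calibration [19]. Let $\hat q_a$ be the least squares fit of $Y$ on $V_a$ in arm $a$, with weights $\max(1,1/\hat f_a)^2$. Let $\hat\psi$ be (2) with $\hat f_a,\hat q_a$ inserted, and let $\hat\sigma^2$ be its sample variance.

To describe the bias, let $H_a$ be the reproducing kernel of $V_a$ for the inner product $\mathbb E[g_avv'/f_a^2]$. Put $\omega_a=1/f_a$ if $f_a$ is exact, and $\omega_a=1/g_a$ otherwise. If $q_a$ is not exact, put $b_a=0$. If it is exact, put
$$b_a=\mathbb E\left[\frac{g_ar_a}{f_a^2}(W)\left\{\frac{(1\{A'=a\}\omega_a(W')-1)^2H_a(W,W')^2}{f_a(W)}-(\omega_a(W)-1)H_a(W,W)\right\}\right], \tag{7}$$
where $(A',W')$ is an independent copy of $(A,W)$. When $f_a=g_a$, we have $\mathbb E[H_a(W,W')^2/g_a(W')\mid W]=H_a(W,W)$, so (7) becomes
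$$b_a=\mathbb E\left[r_a(W)\,H_a(W,W')^2\,\frac{g_a(W)-g_a(W')}{g_a(W)^2\,g_a(W')}\right]. \tag{8}$$
In particular, this term vanishes when the propensity score is constant.

**Lemma 1.** Under (5), the weights exist with probability tending to one, and
$$P_n\big[1\{A=a\}(1/\hat f_a-1/f_a)^2\big]=O_p(R_n^2/M^2).$$

**Lemma 2.** Under (5),
$$\hat\beta=P_n\psi+\frac{b_1-b_0}{n}+O_p\Big(\frac{R_n}{\sqrt n}\Big).$$

These lemmas, proved in the Appendix, lead to the main result.

**Theorem 3.1.** Assume (5) and $M\delta_g\delta_Q\to0$. Let $B_n=\mathbb E\psi-\beta+(b_1-b_0)/n$. Then $\sigma^2$ is bounded away from zero and infinity, $\hat\sigma^2-\sigma^2\xrightarrow{p}0$, and
$$\frac{\sqrt n(\hat\beta-\beta-B_n)}{\hat\sigma}\xrightarrow{d}N(0,1),\qquad |B_n|\lesssim\delta_Q\Big(\delta_g+\frac\zeta n\Big). \tag{9}$$
The coverage of $\hat\beta\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ tends to $1-\alpha$ if and only if $\sqrt nB_n\to0$. If $\delta_g+\delta_Q\to0$, then $\sigma^2$ differs from the semiparametric efficiency bound by $o(1)$.

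The term $(b_1-b_0)/n$ can be removed by Quenouille's half-sample jackknife [20]. Split the sample into parts of sizes $n'=\lfloor n/2\rfloor$ and $n''=n-n'$. Compute the MR estimates $\hat\beta'$ and $\hat\beta''$ on these parts with the same library, and set
$$\tilde\beta=2\hat\beta-(n'\hat\beta'+n''\hat\beta'')/n .$$

**Theorem 3.2.** Assume (5) and $\delta_g\delta_Q=o(n^{-1/2})$. Then
$$\sqrt n(\tilde\beta-\beta)/\hat\sigma\xrightarrow{d}N(0,1).$$

*Proof.* Three applications of Lemma 2 give $\tilde\beta=P_n\psi+o_p(n^{-1/2})$. By (3), it follows that $\tilde\beta-\beta=\hat\beta-\beta-B_n+o_p(n^{-1/2})$. Condition (5) implies $M=o(\sqrt n)$, so Theorem 3.1 applies. □

Call an estimator *valid* if its error divided by $\hat\sigma/\sqrt n$ converges to $N(0,1)$.

**Corollary 3.3.** Let the library be regular.

(a) Suppose that some $f\in V_0\cap V_1$ with values in $[\kappa,1-\kappa]$ has $\|g-f\|=o(n^{-1/2})$. Then $\hat\beta$ is valid for $d=o(\sqrt n)$, however inaccurate the outcome models are. If the exact $q_a$ for $f_1=f$, $f_0=1-f$ are uniformly bounded, then $\tilde\beta$ is valid for $d=o(n^{3/4})$.

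(b) Suppose that $g$ is constant and that the $L^2(P)$ projections of $Q_a$ on $V_a$ are uniformly bounded. Then both estimators are valid for $d=o(n^{3/4})$.

(c) Suppose that exact $f_a$ exist and that uniformly bounded $q_a\in V_a$ have $\delta_Q=o(n^{-1/2})$. Then both estimators are valid for $d=o(n^{3/4})$, however inaccurate the propensity models are.

(d) Suppose that uniformly bounded reference functions, exact or not, have $\delta_g+\delta_Q=o(n^{-1/4})$. Then both estimators are valid and efficient for $d=o(n^{3/4})$.

*Proof.* Substitute in (5), (9) and Theorem 3.2. For the first claim of (a), use exact $q_a$ and $M\lesssim\sqrt\zeta$. For (b), use $f_a=g_a$ and (8). □

*Remark 1.* These results also correct Theorem 3.2 of [4] in two respects.

First, its variance formula omits the effect of balancing. Let $g=1/2$, let $W$ be a fair coin included in the library, and let $Y=W+\epsilon$ with independent noise. That formula converges to $1+4\operatorname{Var}\epsilon$, whereas $\sigma^2=4\operatorname{Var}\epsilon$.

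Second, a model with error exactly of order $n^{-1/2}$ need not give a centered limit. In Scenario A below, take $m=1$ and replace the library by the single model $g+Q_1/\sqrt n$. Then (3) gives $\sqrt nB_n\to-\mathbb E[Q_1^2/g]\ne0$.

## 4 | EXAMPLES

In each scenario, $Y=Q_A(W)+\epsilon$, where $\epsilon$ is an independent fair sign, and $Q_0=0$. In the first three, $W=(J,Z)$ with $J$ and $Z$ independent, and we call the sets $\{J=j\}$ blocks. Their library consists of the true $g$, the zero function, and the functions $1\{J=j\}$ and $Z1\{J=j\}$ for $j=1,\dots,m$. Thus $d\asymp m$, and we take $m\asymp n^\gamma$.

**Scenario A.** The block $J$ is uniform on $\{1,\dots,m\}$. For $z=1,2,3$, let $P(Z=z)=z/6$ and $g=z/4$, and let $Q_1$ take the values $1,-2,1$.

**Scenario B.** The block $J$ is uniform, $Z$ is uniform on $\{1,\dots,5\}$, and $g=1/2$. Let $Q_1=1\{Z=z_*\}$, for a point $z_*$ chosen in the proof.

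**Scenario C.** Let $Q_1=0$, and let $Z$ and $g$ be as in Scenario A. Under a base law $P_0$, block $0$ has probability $1/2$ and blocks $1,\dots,m$ have probability $1/(2m)$ each. With probability $1/n$, $W$ is replaced by an extra point $w_*$. Each function in the span is extended by
$$v(w_*)=\mathbb E_0v+\frac{9n}{m}\Phi(v),\qquad \Phi(v)=\mathbb E_0[v/g\mid J\ge1]-\mathbb E_0[v/g\mid J=0]. \tag{10}$$
Since $\Phi(1)=\Phi(g)=0$, constants are preserved and $g(w_*)=7/12$.

**Scenario D.** Let $Q_1=0$ and $n^{-1/4}\le\eta_n\le1/4$. With probability $1/n$, let $W=-1/\eta_n$ and $g=1/2$. Otherwise $W$ is a fair sign and $g=1/2+\eta_nW$. The library is $\{1/2,\,0,\,\eta_nW\}$.

### 4.1 | Results

**Theorem 4.1.** In (a)–(c), the library is regular, $\eta=\delta_g=0$ and $M=O(1)$.

(a) In Scenario A with $1/2\le\gamma<3/4$, we have $B_n=-m/(9n)$. Hence $\hat\beta$ is not valid, while $\tilde\beta$ is.

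(b) In Scenario B with $3/4<\gamma<1$, there is $c\ne0$ such that
$$(n/m)^2(\hat\beta-\beta)\xrightarrow{p}c,\qquad (n/m)^2(\tilde\beta-\beta)\xrightarrow{p}-2c.$$

(c) In Scenario C with $3/4<\gamma<1$, the library contains $g$, $Q_0$ and $Q_1$. Yet for some $c>0$, with probability bounded away from zero, $\hat\beta$ is undefined or $|\hat\beta-\beta|\ge c(m/n)^2$.

(d) In Scenario D, $d=2$ and $\zeta\lesssim\sqrt n$. The choice $f_a=1/2$, $q_a=0$ gives $M=1$, $\delta_Q=0$ and $\eta\asymp\eta_n$. Yet for some $c>0$, with probability bounded away from zero, $\hat\beta$ is undefined or $|\hat\beta-\beta|\ge c\eta_n^2$.

Thus both squared terms in (5) are needed. Part (d) with $\eta_n=1/4$ shows that a correct outcome model alone does not make MR uniformly consistent.

## 5 | DISCUSSION

Adding models to the MR estimator has two costs. The first is a bias of order at most $\delta_Qd/n$ for regular libraries. It vanishes under a constant propensity score and can be removed by two extra MR fits, with no retraining. The second is of order $(d/n)^2$. It appears either as a further bias or as a large weight on one observation, and it sets the limit $n^{3/4}$.

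The lower bounds concern the estimators studied here and are not minimax bounds over all procedures. The upper bounds use strict overlap and separately trained models. Some restriction on in-sample fits is unavoidable, since a network that separates the two arms leaves (6) without a positive solution. The jackknife preserves exact balance but may give some negative weights. Whether capped weights with higher-order corrections can approach $d=n$ is left for future work.

## 6 | APPENDIX

Until the proof of Theorem 4.1, assume (5). We treat arm $1$ and drop its index; arm $0$ is identical. Put
$$\ell=\zeta/n,\qquad \varepsilon=\ell+\eta,\qquad \tau=\varepsilon^2+\sqrt{\ell/n}.$$
Then $1/n\le\ell=o(n^{-1/4})$, $\varepsilon/\sqrt n\le\tau$ and $M\tau\le2R_n/\sqrt n$. Bars denote sample means, $|\cdot|$ is the Euclidean or operator norm, and $\|\cdot\|_p$ is the $L^p$ norm for a fixed $p$.

Choose a basis $U(W)$ of $V$ such that $X=AU/f$ has $\mathbb E[XX^T]=I$. Then $H(w,w')=U(w)^TU(w')$, $|U|^2\lesssim\zeta$ and $|\mathbb E[UU^T]|\lesssim1$. With $\hat G=P_n[XX^T]$, any scalars $s_i$ satisfy
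$$|P_n[Xs]|^2\le|\hat G|\,P_ns^2. \tag{11}$$
Call a vector $N=N(O)$ *standard* if $\mathbb EN=0$, $|N|^2\lesssim\zeta$ and $|\mathbb E[NN^T]|\lesssim1$.

We use four known inequalities.

- **Bernstein [21].** A sum of independent centered variables, bounded by $b$ and with total variance $v$, has $L^p$ norm at most $C_p(\sqrt v+b)$.
- **Matrix Bernstein [22].** For independent centered symmetric $d\times d$ matrices with $|D_i|\le b$ and $|\sum\mathbb ED_i^2|\le v$, we have $P(|\sum D_i|>x)\le2d\exp\{-x^2/(2v+2bx/3)\}$.
- **Efron–Stein [21].** If $F$ is symmetric in the observations and $F^-$ does not involve $O_1$, then $\operatorname{Var}F\le n\mathbb E(F-F^-)^2$.
- **Decoupling [23].** For an independent copy $(O_j^*)$ of the sample, $\|\sum_{i\ne j}k(O_i,O_j)\|_p\le C\|\sum_{i\ne j}k(O_i,O^*_j)\|_p$.

**Lemma 3.** Let $N,N',N''$ be standard and let $\varphi(O)$ be bounded. Put $D_0=\mathbb E[\varphi XX^T]$, $D=\varphi XX^T-D_0$ and $t_i=X_i^T\bar N$. Define $t_i'$ and $t_i''$ likewise.

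(i) $|\hat G-I|=o_p(1)$, and $|\hat G|$ and $|\bar D|$ are bounded in every $L^p$. Both $t_1$ and $|\bar N|$ are $O(\sqrt\ell)$ in every $L^p$, and $\max_i|t_i|\to0$ in every $L^p$.

(ii) $\bar N^T\bar N'=\mathbb E[N^TN']/n+O_p(\tau)$. Both $\bar N^T\bar D\bar N'$ and $P_n[\varphi tt't'']$ are $O_p(\tau)$. If $\|\varphi\|\lesssim\eta$, then also $P_n[\varphi t]=O_p(\tau)$.

(iii) With probability tending to one, $\bar D\bar N=P_n[Xz]$ for scalars $z_i$ with $\max_i|z_i|=o_p(1)$ and $P_nz^2=O_p(\ell^2)$.

*Proof.* A superscript $-$ means that the summand of unit $1$ is deleted from each mean, keeping the divisor $n$. We will use $|\mathbb ED^2|\lesssim\zeta$.

(i) Matrix Bernstein gives $P(|\hat G-I|>x)\le2d\,e^{-cx^2/\ell}$ for $x\le1$. Also $|\hat G|\lesssim\zeta$ and $|\bar D|\lesssim1+|\hat G|$ always hold. This proves the matrix claims. For a fixed vector $y$, Bernstein gives
$$\|y^T\bar N\|_p+\|y^T\bar N^-\|_p\lesssim|y|/\sqrt n. \tag{12}$$
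Applying (12) to the coordinate vectors bounds $|\bar N|$. Applying it given $O_1$, and using $|t_i-t_i^-|\lesssim\ell$, bounds $t_1$. Finally, $\|\max_i|t_i|\|_p\lesssim n^{1/p}\sqrt\ell\to0$ for $p\ge8$.

(ii) Separating diagonal and off-diagonal terms gives $\operatorname{Var}(\bar N^T\bar N')\lesssim\zeta^2/n^3+\zeta/n^2\lesssim\ell/n$. This is the first claim.

For $F=\bar N^T\bar D\bar N'$, we have $\mathbb EF=n^{-2}\mathbb E[N^TDN']=O(\ell^2)$. Moreover,
$$n(F-F^-)=(\varphi_1t_1t_1'-\bar N^TD_0\bar N')+N_1^T\bar D^-\bar N'^-+(\bar N^-)^T\bar D^-N_1'+N_1^T\bar D^-N_1'/n.$$
The first and last terms are $O(\ell)$ in $L^2$. The middle two are $O(\sqrt\ell)$, because $N_1,N_1'$ have bounded covariance and are independent of the other factors. Efron–Stein gives $\operatorname{Var}F\lesssim\ell/n$.

Now let $F=P_n[\varphi tt't'']$. Given $O_1$, the variables $t_1^-,t_1'^-,t_1''^-$ are centered, with second moments $O(\ell)$ and third mixed moment $O(\ell^2)$. They differ from $t_1,t_1',t_1''$ by functions of $O_1$ of size $O(\ell)$. Hence $\mathbb EF=O(\ell^2)$. Expanding $t_i=t_i^-+X_i^TN_1/n$ and its two analogues shows that $F-F^-$ has three kinds of terms.

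- The summand of unit $1$ is $O(\ell^{3/2}/n)$ in $L^2$.
- A term with one new factor has the form $N_1^Ty/n$, where $y=n^{-1}\sum_{i\ge2}\varphi_iX_it_i'^-t_i''^-$ is independent of $O_1$. By (11), $\mathbb E|y|^2\lesssim\ell^2$, so this term is $O(\ell/n)$ in $L^2$.
- A term with two or three new factors is at most a constant times $n^{-2}\zeta|\hat G|\{\ell+\max_i(|t_i|+|t_i'|+|t_i''|)\}$, which is $O(\ell/n)$ in $L^2$.

Thus $\operatorname{Var}F\lesssim\ell^2/n$.

For the last claim, $\mu=\mathbb E[\varphi X]$ has $|\mu|\lesssim\eta$, and $\varphi X-\mu$ is standard. Also $|\mathbb E[\varphi X^TN]|\lesssim\eta\zeta$. By (12) and the first claim, $P_n[\varphi t]=O_p(\eta/\sqrt n+\eta\ell+\tau)=O_p(\tau)$.

(iii) Put $\Gamma=n^{-2}\sum_{i\ne j}D_iN_j$. Orthogonality gives $\mathbb E|\Gamma|^2\le2n^{-2}\mathbb E|D_1N_2|^2\lesssim\ell^2$. Define
$$z_i=\varphi_iX_i^TN_i/n+X_i^T\hat G^{-1}(\Gamma-D_0\bar N/n).$$
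Then $P_n[Xz]=\bar D\bar N$ and $P_nz^2=O_p(\ell^2)$. The terms not involving $\Gamma$ are uniformly $o_p(1)$. We have $\hat G^{-1}\Gamma=\Gamma-\hat G^{-1}(\hat G-I)\Gamma$ and $\sqrt\zeta\,\ell^{3/2}=\sqrt n\,\ell^2\to0$. It therefore suffices to show
$$\|X_1^T\Gamma\|_8\lesssim\sqrt\ell,\qquad |(\hat G-I)\Gamma|=O_p(\ell^{3/2}). \tag{13}$$

The terms of $\Gamma$ that involve unit $1$ sum to $y_1/n$, where $y_1=D_1\bar N^-+\bar D^-N_1$. Define $y_k$ likewise. By (i),
$$X_1^TD_1\bar N^-=\varphi_1|X_1|^2t_1^--X_1^TD_0\bar N^-$$
is $O(\zeta\sqrt\ell)$ in every $L^p$. The variable $X_1^T\bar D^-N_1$ is $O(\zeta)$ in every $L^p$. Given $O_1$, it is centered with variance $O(\zeta^3/n)$. Hence
$$\|X_1^Ty_1\|_8\lesssim\zeta,\qquad \|X_1^Ty_1\|_2\lesssim\zeta\sqrt\ell. \tag{14}$$

For the remaining terms of $X_1^T\Gamma$, condition on $X_1=x$ and decouple. The decoupled sum is
$$(\bar D^-x)^T\bar N^{*-}-n^{-2}\sum_{i\ge2}x^TD_iN_i^*.$$
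The first part is $O(\sqrt\ell)$ in $L^8$ by (12) and (i). The second is $O(n^{-2}(\sqrt n\zeta+\zeta^2))$ by Bernstein. This proves the first bound in (13).

For the second, let $C_k=X_kX_k^T-I$ and write $(\hat G-I)\Gamma=n^{-3}\sum_k\sum_{i\ne j}C_kD_iN_j$. By orthogonality, the sum over distinct indices has second moment at most $6n^{-3}\mathbb E|C_1D_2N_3|^2\lesssim\ell^3$. The other terms sum to
$$n^{-2}\sum_kC_ky_k=n^{-1}P_n[X(X^Ty)]-2\Gamma/n,$$
which is $O_p(\ell^{3/2})$ by (11) and (14). □

*Proof of Lemma 1.* The vector $S=(A\omega-1)U$ is standard under either definition of $\omega$. From now on, put
$$t=X^T\bar S,\qquad \rho_t=\frac1{1+t},\qquad u=A(1-f\omega).$$
The variable $u$ is bounded and $\|u\|\lesssim\eta$. Writing $\hat f=f+U^T\hat\theta$ and $\rho=1/(1+X^T\hat\theta)$, equation (6) becomes $P_n[\rho X]=\bar U$. For controls, $X=0$ and $\rho=1$.

Lemma 3(iii) gives $z$ with $P_n[Xz]=(\hat G-I)\bar S$. Set $\rho^\circ=1-u-t+z$. Since
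$$P_n[(1-u)X]=\bar U+\bar S, \tag{15}$$
we have $P_n[\rho^\circ X]=\bar U$. With probability tending to one, $\max_i|t_i|\le1/2$, and all $\rho_i^\circ$ and $\rho_{t,i}$ lie in $[c_0,1/c_0]$ for a constant $c_0>0$. We work on this event.

The set of nonnegative balancing weights on the treated units is compact, because $1\in V$, and it contains a positive point. So $\sum_{A_i=1}\log\rho_i$ has a unique maximizer on this set, and the maximizer is positive. Its Lagrange condition is (6). This proves existence.

Put $\Delta=1/\rho-1/\rho_t=X^T(\hat\theta-\bar S)$. Then
$$\rho=\rho_t-\rho\rho_t\Delta=\rho_t-\rho_t^2\Delta+\rho_t^2\rho\Delta^2. \tag{16}$$
We claim that, at every unit and for every $s$ bounded by a fixed constant,
$$(\rho^\circ-\rho)\Delta\ge c\rho\Delta^2-C(\rho^\circ-\rho_t)^2,\qquad |s\Delta|\lesssim\rho\Delta^2+s^2. \tag{17}$$
If $\rho\ge c_0/2$, both follow from Young's inequality, using $(\rho^\circ-\rho)\Delta=\rho\rho_t\Delta^2+(\rho^\circ-\rho_t)\Delta$. If $\rho<c_0/2$, then $\rho\Delta=1-\rho/\rho_t\in[1/2,1]$. In that case $\rho\Delta^2\le\Delta\le2\rho\Delta^2$ and $\rho^\circ-\rho\ge c_0/2$, which again gives both.

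Both sets of weights balance $X$, so $P_n[(\rho^\circ-\rho)\Delta]=0$. Since $\rho^\circ-\rho_t=z-u-\rho_tt^2$, we obtain
$$P_n[\rho\Delta^2]=O_p(\varepsilon^2). \tag{18}$$
If $\rho\ge4$ then $|\Delta|\ge1/4$, so $\max_i\rho_i=O_p(1+n\varepsilon^2)$. By (16), $(\rho-\rho_t)^2\lesssim\rho\cdot\rho\Delta^2$. Therefore
$$P_n(\rho-1)^2=O_p(\ell+\varepsilon^2+n\varepsilon^4)=O_p(n\tau^2), \tag{19}$$
which proves the lemma. □

*Proof of Lemma 2.* Put $e=Ar/(Mf)$, which is bounded. Since $q$ is balanced,
$$P_n[AY/\hat f]=P_n[q+A(Y-q)/f]+P_n[(\rho-1)A(Y-Q)/f]+M\,P_n[(\rho-1)e].$$
The weights do not depend on the outcomes. Given all $(A_i,W_i)$, the middle term is centered, and (19) shows that it is $O_p(\tau)$. It remains to prove
$$P_n[(\rho-1)e]=b/(Mn)+O_p(\tau). \tag{20}$$

Suppose first that $q$ is not exact, so $\|e\|\lesssim\eta$ and $b=0$. By (16)–(18), $P_n|(\rho-\rho_t)e|=O_p(\varepsilon^2)$. Also $\rho_t-1=-t+\rho_tt^2$. Here $P_n[|e|t^2]=O_p(\varepsilon^2)$, and $P_n[et]=O_p(\tau)$ by Lemma 3(ii). This gives (20).

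Now suppose that $q$ is exact, so $\mathbb E[eX]=0$. Put
$$\Omega=\mathbb E[eXX^T],\qquad \hat\Omega=P_n[eXX^T],\qquad T=eX-2\Omega S,\qquad h=X^T\bar T.$$
The vector $T$ is standard, so $\max_i|h_i|=o_p(1)$. Balance and (15) give $P_n[\rho h]=P_n[(1-u)h]-\bar T^T\bar S$. Using (16) and (18),
$$P_n[\rho e]=P_n[\rho_t(e-h)]-P_n[\Delta\rho_t^2(e-h)]+P_n[(1-u)h]-\bar T^T\bar S+O_p(\varepsilon^2). \tag{21}$$

The choice of $T$ makes the second term small. Write $\rho_t^2(e-h)=e-h-2et+s$, where $|s|\lesssim t^2+h^2$. Two applications of Lemma 3(iii) give
$$P_n[X(e-h-2et)]=-(\hat G-I)\bar T-2(\hat\Omega-\Omega)\bar S=P_n[Xz'],$$
with $\max_i|z_i'|=o_p(1)$ and $P_nz'^2=O_p(\ell^2)$. Since $\Delta$ is linear in $X$, the second average in (21) equals $P_n[\Delta(z'+s)]$. This is $O_p(\varepsilon^2)$ by (17) and (18).

Next expand $\rho_t$ in (21). The remainders are bounded by a constant times $P_n[t^4+|h||t|^3]=O_p(\ell^2)$. Thus
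$$\begin{aligned}P_n[(\rho-1)e]={}&P_n[\Omega S-eX]^T\bar S+\bar S^T(\hat\Omega-\Omega)\bar S+\bar T^T(\hat G-I)\bar S\\&-P_n[et^3]-P_n[ht^2]-P_n[uh]+O_p(\varepsilon^2).\end{aligned}$$
By Lemma 3(ii), the first term is $n^{-1}\mathbb E[S^T\Omega S-eX^TS]+O_p(\tau)$ and all the others are $O_p(\tau)$. The expectation equals $b/M$ by (7). □

*Proof of Theorem 3.1.* Both $H(W,W)$ and $\mathbb E[H(W,W')^2\mid W]$ are $O(\zeta)$, so $|b|\lesssim\zeta\delta_Q$. With (3), this bounds $B_n$.

By (1) and (4), or by $\eta\to0$ for inexact $q_a$, we have $\delta_Q\lesssim1$. Hence $\kappa^3\le\sigma^2\lesssim1$ and $\mathbb E\psi^4\lesssim M^2=o(n)$. Lyapunov's theorem applies to $P_n\psi$, and the sample variance of $\psi$ is $\sigma^2+o_p(1)$. By Lemma 2, (9) will follow from $P_n(\hat\psi-\psi)^2=o_p(1)$.

Write $\hat q-q=U^T\vartheta$, and put
$$\nu=X^T\vartheta,\qquad \xi=A(Y-q)/f,\qquad \lambda=\max(f,\rho),\qquad \lambda_*=\max(f,1).$$
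The normal equations for $\hat q$ give
$$P_n[\lambda^2\nu^2]=P_n[(\lambda-\lambda_*)\xi\,(\lambda+\lambda_*)\nu]+\vartheta^TP_n[\lambda_*^2\xi X]. \tag{22}$$
We have $|\lambda-\lambda_*|\le|\rho-1|$. Conditioning on the $(A_i,W_i)$ and using (19) gives $P_n[(\rho-1)^2\xi^2]=O_p(R_n^2)$.

The vector $P_n[\lambda_*^2\xi X]$ is within $O_p(\sqrt\ell)$ of its mean. If $q$ is not exact, that mean is $O(\eta)$. If $q$ is exact, we may replace $\lambda_*^2$ in the mean by $\lambda_*^2-1$, and $0\le\lambda_*^2-1\lesssim|f-g|$. Its norm is then at most a constant times
$$\|(f-g)r\|\lesssim\min(\delta_Q,M\delta_g)\le(M\delta_g\delta_Q)^{1/2}\to0.$$

Since $\lambda\ge\kappa$, we have $\lambda_*\lesssim\lambda$ and, with probability tending to one, $|\vartheta|^2\lesssim P_n[\lambda^2\nu^2]$. Cauchy–Schwarz in (22) now gives $P_n[\lambda^2\nu^2]=o_p(1)$ and $|\vartheta|=o_p(1)$. Matrix Bernstein gives $|P_n[UU^T]|=O_p(1)$, so $P_n(\hat q-q)^2=o_p(1)$. This arm contributes $(\hat q-q)+(\rho-1)\xi-\rho\nu$ to $\hat\psi-\psi$. As $\rho\le\lambda$, each term has mean square $o_p(1)$.

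The coverage probability is therefore $P(|N(0,1)+\sqrt nB_n/\sigma|\le z_{1-\alpha/2})+o(1)$, which proves the equivalence. Finally, $\psi$ is within $O(\delta_g+\delta_Q)$ in $L^2(P)$ of the score (2) evaluated at $(g_a,Q_a)$, whose variance is the efficiency bound. □

*Proof of Theorem 4.1.* In (a)–(c), take $f_a=g_a$ and exact $q_a$. These $q_a$ are fixed functions of $Z$, so $M=O(1)$. Every cell $(j,z)$ has probability at least $c/m$. In (c), also $v(w_*)^2\lesssim(n/m)^2\|v\|^2\lesssim m\|v\|^2$. Hence the libraries are regular.

**(a)** Consider one block. Since $P(Z=z)/g(z)=2/3$, the matrix $\Pi=\frac23H$ is the orthogonal projection of $\mathbb R^3$ onto $\operatorname{span}\{1,z\}$. Its off-diagonal entries are $\Pi_{12}=\Pi_{23}=1/3$ and $\Pi_{13}=-1/6$. For any function $r$, the right side of (8) is
$$\sum_{z,z'}\Pi_{zz'}^2\,r(z)(1-z'/z)=-\frac{r(1)}6+\frac{r(3)}{18}. \tag{23}$$
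Here $q_1=0$ and $r=(1,-2,1)$, which gives $-1/9$. With $m$ blocks the kernel is multiplied by $m1\{J=J'\}$, so $b_1=-m/9$. Also $b_0=0$ and $\mathbb E\psi=\beta$. Theorems 3.1 and 3.2 finish the proof.

**Preliminaries for (b) and (c).** Define $U,X,S$ for a single block, with $f=g$. Let $\pi$ be the law of $(Z,A)$. By the implicit function theorem, the equation
$$\hat\pi\big[X/(1+X^T\theta)-U\big]+\lambda=0$$
has an analytic solution $\Theta(\hat\pi,\lambda)$ near $(\pi,0)$, with linear part $\hat\pi[S]+\lambda$. By strict concavity, it is the only solution with positive denominators.

The expected block sizes are at least a positive power of $n$. So, with probability tending to one, all block sizes $n_j$ are $1+o(1)$ times their means, and all empirical block laws $\hat\pi_j$ are $o(1)$-close to $\pi$. We may therefore extend functions of $\hat\pi$ smoothly outside a neighborhood of $\pi$. For such a function $F$, Taylor's theorem and the multinomial moments give
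$$\mathbb E[F(\hat\pi_j)\mid n_j]=F(\pi)+\frac{c_1}{n_j}+\frac{c_2}{n_j^2}+O(n_j^{-5/2}),\qquad \operatorname{Var}(F(\hat\pi_j)\mid n_j)=O(1/n_j). \tag{24}$$
Given their sizes, the blocks are independent.

**(b)** Let $F_z(\hat\pi)=\hat\pi[2A\rho\,1\{Z=z\}]$ be the share of a block's weight placed on $z$. By exchangeability, its mean in a block of size $k$ is one fifth of the mean of $\rho_1$ given $A_1=1$ and $Z_1=z$.

To expand that conditional mean, put $x=2U(z)$ and $s=(k-1)^{-1/2}$. Write the empirical law of the other units as $\pi+sG$. Then $t=1/\rho_1-1$ solves $t=x^T\Theta(\pi+sG,\,s^2x(\rho_1-\frac12))$. With $y=sx$, this reads
$$t=y^TG[S]+|y|^2\Big(\frac1{1+t}-\frac12\Big)+s\Psi, \tag{25}$$
where $\Psi$ is a power series in $(s,y,t)$ whose coefficients are polynomials in $G$.

Solve (25) as a power series in $(s,y)$ and substitute $y=sx$. The coefficient of $s^j$ has degree at most $j$ in $x$, and its part of degree $j$ is obtained by deleting $s\Psi$. The moments of $G$ are polynomials in $s$ whose constant terms are the Gaussian moments. Hence the coefficient of $s^4$ in $\mathbb E\rho_1$ is a polynomial of degree at most four in $x$. Its quartic part can be computed by deleting $s\Psi$ and taking $\xi=y^TG[S]$ to be $N(0,|y|^2/2)$, since $\mathbb E[SS^T]=I/2$.

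In that computation, the homogeneous parts of $t$ are
$$t^{(1)}=\xi,\qquad t^{(2)}=|y|^2/2,\qquad t^{(3)}=-|y|^2\xi,\qquad t^{(4)}=|y|^2(\xi^2-|y|^2/2).$$
The quartic part of $1/(1+t)$ has expectation
$$\mathbb E\big[-t^{(4)}+(t^{(2)})^2+2t^{(1)}t^{(3)}-3(t^{(1)})^2t^{(2)}+(t^{(1)})^4\big]=-\tfrac34|y|^4.$$
As $x$ is a nonconstant affine function of $z$, the coefficient of $s^4$ has degree exactly four in $z$. It is therefore nonzero at one of the five support points, which we call $z_*$. In particular, $(c_1,c_2)\ne(0,0)$ in (24) for $F_{z_*}$.

The weights in both arms are bounded with probability tending to one, so the outcome noise contributes $O_p(n^{-1/2})$. Summing (24) with weights $n_j/n$ gives, for every $0<\gamma<1$,
$$\hat\beta-\beta=c_1m/n+(c_2+o_p(1))(m/n)^2+O_p(n^{-1/2}).$$
Corollary 3.3(b) with $\gamma=0.6$ forces $c_1=0$, so $c_2\ne0$. Applying the same expansion to the half samples gives the coefficient $2c_2-4c_2$ for $\tilde\beta$.

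**(c)** With probability bounded away from zero, exactly one unit is at $w_*$ and that unit is treated. Condition on this event. Suppose that the weights exist, and put $y=1/\hat f(w_*)>0$. By (10), the balance equations in block $j$ are those defining $\Theta(\hat\pi_j,\lambda_j)$, with $|\lambda_j|\lesssim(y+1)/m$. This includes block $0$.

Let $F(\hat\pi)$ be the within-block population mean of $\hat f/g$ when $\lambda=0$. Then $F=1+a^T\Theta(\hat\pi,0)$, where $a^TU=1$. The quadratic part of $\Theta(\hat\pi,0)$ is $-(\hat G-I)\bar S+\pi[X(X^T\bar S)^2]$, with sample means taken in the block. Taking expectations shows that $c_1$ in (24) is (23) with $r\equiv1$, so $c_1=-1/9$.

Suppose that $y\le cm^2/n$ for a small constant $c$. Then $|\lambda_j|\lesssim cm/n$. Since $n^{-1/2}=o(m/n)$, (24) gives
$$\Phi(\hat f)=\frac mn\Big(-\frac29+O(c)+o_p(1)\Big).$$
By (10), $\hat f(w_*)=\frac7{12}-2+O(c)+o_p(1)$, which contradicts positivity. So, outside an event of vanishing probability, existence of the weights implies $y>cm^2/n$.

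Changing the sign of this unit's noise changes $\hat\beta$ by $2y/n$. Hence $|\hat\beta-\beta|\ge y/n$ with conditional probability at least $1/2$.

**(d)** The Gram matrix of $(1,W)$ tends to the identity, so $\zeta\lesssim\eta_n^{-2}\le\sqrt n$. Condition again on exactly one unit being at the rare point and being treated, and let $y=1/\hat f(-1/\eta_n)$. Let $n_\pm$ count the units at $\pm1$, and let $k_\pm$ count the treated among them. Balancing $(1\pm W)/2$ gives
$$k_\pm/\hat f(\pm1)=n_\pm-(y-1)(1\mp1/\eta_n)/2.$$
If $y\le cn\eta_n^2$, then $\hat f(\pm1)=\frac12\pm\eta_n+O(c\eta_n)+O_p(n^{-1/2})$. Since $\hat f$ is affine, $\hat f(-1/\eta_n)=-\frac12+O(c)+o_p(1)$. For small $c$ this contradicts positivity, and the proof ends as in (c). □
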